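\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Tail comparison under convex majorization:\\ marginal conditions suffice only up to dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be random vectors in $\R^n$ with $\E\varphi(X)\leq\E\varphi(Y)$ for all convex $\varphi$, and suppose that every one-dimensional marginal of $Y$ has log-concave tails. Kemperman's inequality gives $\Pb\{X\notin K\}\leq e\,\Pb\{Y\notin K\}$ when $K$ is a half-space. We show that this extends to all closed convex sets $K$, with some finite constant in place of $e$, if and only if $n\leq2$. In $\R^3$ it fails by a power of the probability, even for unit balls of norms and a symmetric $Y$ whose one-dimensional marginals have log-concave densities. In $\R^8$ there is a $Y$ whose one-dimensional marginals have triangular densities, and for which $\Pb\{Y\notin K\}$ can be arbitrarily small while $\Pb\{X\notin K\}=1$. The last example uses a Kakeya construction in $\Cx^2$.
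\end{abstract}

\section{Introduction}

\noindent\underline{Majorization on the line}

\smallskip

For integrable random vectors in $\R^n$, write $X\prec Y$ if $\E\varphi(X)\leq\E\varphi(Y)$ for all convex $\varphi:\R^n\rightarrow\R$. We ask when this relation forces the tails of $X$ to be at most a constant multiple of those of $Y$.

On the line there is a good answer. Put $\Lambda_r(x)=x^{-1/r}$ for $0<r<\infty$ and $\Lambda_\infty(x)=-\ln x$, with $\Lambda_r(0)=\infty$. If $1<r\leq\infty$, $X\prec Y$, and $\Lambda_r(\Pb\{Y>t\})$ is convex in $t$, then
\begin{equation}
\Pb\{X>t\}\leq C(r)\,\Pb\{Y>t\},\qquad C(r)=(1-1/r)^{-r},\quad C(\infty)=e.\label{kemp}
\end{equation}
This is due to Kemperman \cite[p.~797]{SW}, and was extended by Pinelis \cite{Pin98,Pin99}. Fresen \cite{Fr} derives it from the bound $\Pb\{X\geq\E(Y\mid Y>s)\}\leq\Pb\{Y>s\}$, which is the Hardy--Littlewood maximal bound (compare \cite{MN}). He also obtains (\ref{kemp}), with other constants, under other regularity assumptions. Since the maximal bound is sharp, the natural way to go further is to raise the dimension.

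\bigskip

\noindent\underline{Majorization of vectors}

\smallskip

Convex majorization often comes in vector form. This is so for Pisier's Gaussian concentration inequality \cite{Pis}, which motivates \cite{Fr}, and for van Handel's subgaussian comparison theorem \cite{vH}. One then wants to bound $\Pb\{\|X\|>t\}$, or more generally the probability that $X$ leaves a convex set.

Write $Y\in\mathcal{T}_r$ if Kemperman's hypothesis holds in every direction, that is, if
\[
t\mapsto\Lambda_r\left(\Pb\{\langle Y,\theta\rangle>t\}\right)\quad\text{is convex on }\R\text{ for every }\theta\in\R^n.
\]
For $n=1$ these are the bi-log-concave and bi-$s^*$-concave laws of \cite{DKW,LMW}. For general $n$ the class $\mathcal{T}_\infty$ appears in Saumard \cite[Definition 11]{Sau}. If $X\prec Y\in\mathcal{T}_r$, then (\ref{kemp}) gives
\begin{equation}
\Pb\{X\notin K\}\leq C\,\Pb\{Y\notin K\}\label{goal}
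\end{equation}
for all closed half-spaces $K$, with $C=C(r)$. Does (\ref{goal}) hold for all closed convex $K$, if $C$ may depend on $r$ and $n$?

We know of no earlier answer in any dimension $n\geq2$. Examples of Pinelis and Gu\'eant (see \cite{Gu}) show that majorization of all marginals does not imply $X\prec Y$. Here $X\prec Y$ is assumed in full, and only the regularity of $Y$ is read from marginals. When the joint law of $Y$ is log-concave there are further tools, such as the couplings with log-concave conditional laws of Hua, Song and Tudose \cite[Proposition 3.3]{HST}; see also Ercan \cite[Corollary 14.7]{Er} on convex sets of log-concave measure $1/e$. A member of $\mathcal{T}_\infty$ need not be log-concave, or even have convex support.

\bigskip

\noindent\underline{What this paper shows}

\smallskip

For each $r\in(1,\infty]$, the answer is yes exactly when $n\leq2$.

\smallskip

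\noindent$\bullet$ In $\R^2$, (\ref{goal}) holds for all $X\prec Y\in\mathcal{T}_r$ and all closed convex $K$, with $C=1600/(1-1/r)$. The dependence on $r$ has the right order. See Proposition \ref{plane}.

\noindent$\bullet$ In $\R^3$ there are bounded symmetric vectors $X\prec Y\in\mathcal{T}_\infty$ and a sequence of norms such that $0<\Pb\{\|Y\|_j>1\}\rightarrow0$ and $\Pb\{\|X\|_j>1\}\geq c\,\Pb\{\|Y\|_j>1\}^{27/28}$. See Proposition \ref{space}.

\noindent$\bullet$ In $\R^8$ no nontrivial bound on $\Pb\{X\notin K\}$ follows from $X\prec Y\in\mathcal{T}_\infty$ and $\Pb\{Y\notin K\}\leq\varepsilon$, however small $\varepsilon>0$ is. The vector $Y$ that shows this is the orthogonal projection onto a uniformly random complex line in $\Cx^3$. See Proposition \ref{total}.

\smallskip

In both examples $X$ is made by collapsing parts of the law of $Y$ to their barycenters, as in \cite{EH} and \cite[Proposition 3]{Fr}. A little mass outside $K$ is used to pull a much larger mass across the boundary. The difficulty is to arrange this while every marginal of $Y$ remains log-concave.

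\section{Notation and basic facts}

The letters $C,c$ denote positive universal constants that may change from line to line. We write $x_\pm=\max\{\pm x,0\}$, and $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set. Marginals are always one-dimensional.

For $0<s<r$, $\Lambda_s$ is an increasing convex function of $\Lambda_r$, so $\mathcal{T}_r\subset\mathcal{T}_s$. Suppose that $Y\in\mathcal{T}_r$ has law $\mu$, where $1<r<\infty$, and let $F(t)=\mu\{g<t\}$ for an affine function $g$. Then $F^{-1/r}$ and $1/F$ are convex. As $F$ is left continuous, it follows that $F$ is continuous wherever it is positive.

A log-concave density on $\R$ has log-concave tails. Hence a vector whose marginals have log-concave densities lies in every $\mathcal{T}_r$. This property of $Y$ and the relation $X\prec Y$ both persist if we append to $X$ and $Y$ an independent vector uniformly distributed on a cube. Our examples therefore extend to all higher dimensions.

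\section{Results}

We begin in the plane, with half-planes that share most of their mass.

\begin{proposition}\label{core}
Let $1<r<\infty$, let $X\prec Y\in\mathcal{T}_r$ in $\R^2$, and let $\mu$ be the law of $Y$. Let $\mathcal{G}$ be a finite, possibly empty, set of functions $g(x,y)=ax+by$ with $a,b>0$, and put
\[
U=\{x<0\}\cup\{y<0\}\cup\bigcup_{g\in\mathcal{G}}\{g<1\}.
\]
If $\mu\{x<0,\,y<0\}\geq\frac45\mu(U)$, then $\Pb\{X\in U\}\leq\frac{48r}{r-1}\mu(U)$. The same bound holds when $U$ is any single open half-plane.
\end{proposition}

\begin{proof}
Let $p=\mu(U)$. If $p=0$, test $X\prec Y$ on positive parts of affine functions. The case $p\geq1/2$ is trivial, so assume $0<p<1/2$.

Let $F(t)=\mu\{x<t\}$. Since $0<F(0)\leq p$, there is $x_0>0$ with $F(3x_0)=2p$. For $s>0$, the convexity of $F^{-1/r}$ and the inequality $1-2^{-1/r}\geq1/(2r)$ give
\[
F(-s)^{-1/r}\geq\Big(1+\frac{s}{3x_0}\Big)p^{-1/r}-\frac{s}{3x_0}(2p)^{-1/r}\geq p^{-1/r}\Big(1+\frac{s}{6rx_0}\Big).
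\]
Therefore
\begin{equation}
\int\frac{x_-}{x_0}\,d\mu=\frac1{x_0}\int_0^\infty F(-s)\,ds\leq\frac{6r}{r-1}\,p.\label{neg}
\end{equation}
This argument also applies to a single half-plane $U=\{x<0\}$, for which the test function $(3-x/x_0)_+$ finishes the proof. In the main case, define $y_0$ in the same way as $x_0$.

Round the coefficients of each $g\in\mathcal{G}$ up to integer powers of $2$. Discard the resulting pairs $(a,b)$ with $a>1/x_0$ or $b>1/y_0$. Of the remaining pairs, keep those that are minimal in the coordinatewise order. We obtain functions $g_i=a_ix+b_iy$, which can be numbered so that
\begin{equation}
a_{i+1}\leq a_i/2,\qquad b_{i+1}\geq2b_i.\label{lac}
\end{equation}
Every point outside the quadrant $\{x,y\geq0\}$ lies in $U$. On that quadrant, rounding multiplies the value of $g$ by a factor in $[1,2]$. It follows that $\{g_i<1\}\subset U$, and that the convex function
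\[
\varphi=\max\Big\{0,\ 3-\frac{x}{x_0},\ 3-\frac{y}{y_0},\ \max_i\,(3-g_i)\Big\}
\]
is at least $1$ on $U$. (On the quadrant, each rounded function dominates $x/x_0$, $y/y_0$ or some $g_i$.) Also
\begin{equation}
\varphi\leq3\cdot1_{\{\varphi>0\}}+x_-/x_0+y_-/y_0.\label{phi}
\end{equation}

It remains to bound $\mu\{\varphi>0\}$. Put $F_i(t)=\mu\{g_i<t\}$, so that $4p/5\leq F_i(0)\leq F_i(1)\leq p$. By the convexity of $1/F_i$,
\[
\frac1{F_i(3)}\geq\frac3{F_i(1)}-\frac2{F_i(0)}\geq\frac1{2p},\qquad
\frac1{F_i(1)}-\frac1{F_i(3)}\leq4\Big(\frac1{F_i(1/2)}-\frac1{F_i(1)}\Big).
\]
With $S_i=\{1/2\leq g_i<1\}$, these give
\[
\mu\{1\leq g_i<3\}\leq\frac{4F_i(3)}{F_i(1/2)}\,\mu(S_i)\leq10\,\mu(S_i).
\]
No point lies in more than four of the strips $S_i$. Indeed, if $x,y\geq0$, membership of $S_i$ forces $a_ix$ or $b_iy$ into $[1/4,1)$, and by (\ref{lac}) each alternative occurs at most twice. If $x<0\leq y$ then $g_{i+1}\geq2g_i$, so the point lies in at most one strip, and the case $y<0\leq x$ is symmetric. Finally, all the strips lie in $U\setminus\{x<0,y<0\}$, which has measure at most $p/5$. Thus $\sum_i\mu(S_i)\leq4p/5$, and
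\[
\mu\{\varphi>0\}\leq p+8p+\mu\{0\leq x<3x_0\}+\mu\{0\leq y<3y_0\}\leq12p.
\]
By (\ref{neg}) and (\ref{phi}), $\Pb\{X\in U\}\leq\E\varphi(Y)\leq36p+\frac{12r}{r-1}p$.
\end{proof}

\begin{proposition}[Comparison in the plane]\label{plane}
Let $1<r\leq\infty$ and let $X\prec Y\in\mathcal{T}_r$ in $\R^2$. For every closed convex $K\subset\R^2$,
\[
\Pb\{X\notin K\}\leq\frac{1600}{1-1/r}\,\Pb\{Y\notin K\}.
\]
\end{proposition}

\begin{proof}
We may assume $r<\infty$, since the remaining case follows by letting $r\rightarrow\infty$. The complement of $K$ is a countable union of open half-planes, so it is enough to treat finite unions. Split the half-planes into three groups, each with normals in an arc of length $2\pi/3$. Let $V$ be the union of one group, and let $\mu$ be the law of $Y$. We show that $\Pb\{X\in V\}\leq\frac{528r}{r-1}\mu(V)$, which suffices.

Remove redundant half-planes one at a time, and list the rest as $H_1,\ldots,H_N$ in the order of their normals. For $i<k$, choose affine coordinates in which $H_i=\{x<0\}$ and $H_k=\{y<0\}$. For $i<j<k$ we then have $H_j=\{ax+by<t\}$ with $a,b>0$. Moreover $t>0$, since otherwise $H_j\subset H_i\cup H_k$. So $H_i\cup\cdots\cup H_k$ has the form considered in Proposition \ref{core}, and $H_i\cap H_k\subset H_j$. In particular, for each point $z$ the set $\{j:z\in H_j\}$ is an interval.

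For an interval $I$ of indices, let $U_I$ and $D_I$ be the union and the intersection of the corresponding half-planes. Working from left to right, partition $\{1,\ldots,N\}$ into intervals, each as long as possible subject to $\mu(D_I)\geq\frac45\mu(U_I)$. If $I$ is not the last interval, and $I^+$ is $I$ together with the next index, then
\[
\mu(U_I)\leq\mu(U_{I^+})\leq5\,\mu(U_{I^+}\setminus D_{I^+}).
\]
If $z\in U_{I^+}\setminus D_{I^+}$, then $1_{H_j}(z)\neq1_{H_{j+1}}(z)$ for some $j\in I$. For a given $z$ there are at most two such $j$ in all. Including the last interval, we get $\sum_I\mu(U_I)\leq11\mu(V)$. Now apply Proposition \ref{core} to each $U_I$.
\end{proof}

\medskip

The constant must be at least $C(r)\geq1/(1-1/r)$: take $Y$ to be Pareto or exponential on a line, and $X=\E Y$.

Proposition \ref{plane} cannot be obtained by applying a scalar bound to $\|X\|$ and $\|Y\|$. For example, let $Y$ be uniform on $[1-s^3,1]\times[0,1+s]$ with $0<s\leq1/4$. Then $\Pb\{\|Y\|_\infty>1\}\leq s$, but $\|Y\|_\infty$ majorizes the constant $\E\|Y\|_\infty>1$.

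\medskip

In $\R^3$, half-spaces that share their mass can go all the way around a cone, and the analogue of Proposition \ref{core} fails. We will attach a thin spike to a ball, and put rings just inside cones that contain the ball and cut off the tip of the spike. Near the end of its support, each marginal density will be close to a sum of two truncated cubics. The next statement handles such sums.

\begin{proposition}\label{cubic}
There is $\eta\in(0,1)$ with the following property. Let $u,v\in\R$ with $d=\max\{u,v\}>0$, and let $\beta\in[0,2]$. Assume that $\beta\geq1/2$ or $v\leq2u$. Put
\[
P_0=u_+^3+\beta v_+^3,\qquad P_1=-3(u_+^2+\beta v_+^2),\qquad P_2=6(u_++\beta v_+).
\]
If $|y_k-P_k|\leq\eta d^{3-k}$ for $k=0,1,2$, then $y_0>0$ and $y_1^2>y_0y_2$.
\end{proposition}

\begin{proof}
By homogeneity, and after taking positive parts, we may assume that $d=1$ and $u,v\in[0,1]$. The admissible triples $(u,v,\beta)$ then form a compact set on which $P_0>0$. So it suffices to show that
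\[
(P_1^2-P_0P_2)/3=(u^2+\beta v^2)^2-2\beta uv(u-v)^2
\]
is positive on this set. Note that $uv(u-v)^2\leq4/27$. If $u=1$, the expression is at least $1-16/27$. If $v=1$ and $\beta\geq1/2$, it is at least $\beta^2-8\beta/27>0$. If $v=1$ and $u\geq1/2$, then $(1-u)^2\leq u$ and it is at least $u^4$.
\end{proof}

\begin{proposition}[Failure in dimension three]\label{space}
There are bounded symmetric random vectors $X\prec Y$ in $\R^3$ and norms $\|\cdot\|_j$, $j\geq1$, with the following properties.

\noindent I. $Y$ has a density, and $\langle Y,\theta\rangle$ has a log-concave density for every $\theta\neq0$.

\noindent II. $0<\Pb\{\|Y\|_j>1\}\rightarrow0$, and $\Pb\{\|X\|_j>1\}\geq c\,\Pb\{\|Y\|_j>1\}^{27/28}$ for all $j$.
\end{proposition}

\begin{center}
\begin{tikzpicture}
\draw (15:2) arc (15:165:2);
\draw [dashed] (-2.24,0.5) -- (0,3) -- (2.24,0.5);
\fill [gray!60] (0,3.4) -- (-0.13,1.1) -- (0.13,1.1) -- cycle;
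\fill (0.745,2.07) circle (0.05);
\fill (-0.745,2.07) circle (0.05);
\node at (0.5,3.45){$he_3$};
\node at (1.2,2.25){$\nu_j$};
\node at (0.4,1.35){$\sigma$};
\node at (-0.9,0.85){$\mu_0$};
\node at (3.05,0.9){$\|x\|_j=1$};
\node at (0,-0.1){Figure 1: Cross-section of the ball, the spike and one ring (not to scale).};
\end{tikzpicture}
\end{center}

\begin{proof}
\emph{Step 1: the law of $Y$.} Write $x=(x',x_3)\in\R^2\times\R$. Fix a random vector $Z$ with a $C^\infty$ density, spherically symmetric about $e_3$, such that $|Z-e_3|\leq1/20$. With $\eta$ from Proposition \ref{cubic}, fix $\rho_0\in(0,1)$ and a smooth $\chi:[0,\infty)\rightarrow[0,1]$ such that
\[
\chi=1\text{ on }[0,\rho_0],\qquad\chi=0\text{ on }[1,\infty),\qquad|\rho^k\chi^{(k)}(\rho)|\leq\eta/50\quad(k=1,2).
\]
A sufficiently slow step in the variable $\ln\rho$ will do. Two parameters remain: first $\kappa\in(0,10^{-4})$ is chosen small enough, and then $\varepsilon\in(0,1/200)$ is chosen small in terms of $\kappa$. Constants that depend on $\kappa$ are written $C_\kappa$. Put $a=\kappa\rho_0/4$ and $h=1+a$, and for $j\geq1$ put
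\[
\delta_j=(a/2)^{2^j},\quad b_j=h-\delta_j,\quad s_j=\sqrt{1-b_j^{-2}},\quad w_j=\delta_j^{8/7},\quad m_j=\varepsilon\delta_j^{27/7}.
\]
Note that $0<s_1\leq s_j\leq\sqrt{2a}$. The norms are
\[
\|x\|_j=s_j|x'|+|x_3|/b_j.
\]
Let $\omega$ be uniform on the unit circle and independent of $Z$. Put $n_j=(s_j\omega,1/b_j)$ and $\xi_j=(b_je_3+n_j)/2$. Then
\begin{equation}
|n_j|=1,\qquad\langle n_j,x\rangle\leq\|x\|_j\leq|x|,\qquad\langle n_j,\xi_j\rangle=1.\label{normal}
\end{equation}
We use measures of three kinds.

\noindent$\bullet$ The ball $\mu_0$ has density $\frac{3}{8\pi}(1-|x|^2)_+^2$.

\noindent$\bullet$ The spike is $\sigma=\int_0^\infty\mathrm{Law}(he_3-\rho Z)\,\rho^3\chi(\rho/\kappa)\,d\rho$.

\noindent$\bullet$ The $j$th ring is $\nu_j=m_j\,\mathrm{Law}(\xi_j-w_jZ)$.

The measure $\lambda=\sigma+\sum_j\nu_j$ is supported within distance $1/100$ of $e_3$. Let $\check\lambda$ be its image under $x\mapsto-x$, put $\mu=\mu_0+\lambda+\check\lambda$, and let $Y$ have law $\mu/\mu(\R^3)$. Then $Y$ is bounded and symmetric, and has a density.

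\smallskip

\emph{Step 2: the central part of a marginal.} Fix a unit vector $\theta$. By symmetry we may assume $\theta_3\geq0$. Let $f,f_0,f_\sigma,f_j$ be the densities of the images of $\mu,\mu_0,\sigma,\nu_j$ under $x\mapsto\langle x,\theta\rangle$. Then $f$ is even and $f_0(t)=(1-t^2)_+^3/8$. The marginal densities of $Z$ are translates of one smooth function. Differentiating under the integral therefore gives, for $k=0,1,2$,
\begin{equation}
|f_\sigma^{(k)}|\leq C\int_0^\kappa\rho^{2-k}d\rho\leq C\kappa,\qquad
|f_j^{(k)}(t)|\leq\frac{Cm_j}{w_j^{1+k}}\,\Pb\{|\langle\xi_j,\theta\rangle-t|\leq2w_j\},\label{smooth}
\end{equation}
and these derivatives are continuous. Since $m_jw_j^{-3}=\varepsilon\delta_j^{3/7}$,
\begin{equation}
\sum_{j\geq1}\sup|f_j^{(k)}|\leq C\varepsilon.\label{crude}
\end{equation}
In particular $f\in C^2(\R)$.

Put $u=1-t$, so that $f_0(t)=u_+^3(1-u/2)^3$ for $t\geq0$. Fix a universal $t_0\in(0.99,1)$ such that
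\begin{equation}
\Big|\frac{d^k}{dt^k}\big(f_0(t)-u_+^3\big)\Big|\leq\frac\eta3u_+^{3-k}\qquad(t\geq t_0,\ k=0,1,2).\label{ball}
\end{equation}
On $[-t_0,t_0]$ we have $f_0\geq c$ and $(\ln f_0)''\leq-6$. By (\ref{smooth}) and (\ref{crude}), if $\kappa$ and $\varepsilon$ are below a universal constant, then $f>0$ and $(\ln f)''<0$ on this interval.

\smallskip

\emph{Step 3: the edge of a marginal.} Let $t>t_0$. Here $\check\lambda$ contributes nothing to $f$. If $\theta_3\leq0.98$ then neither does $\lambda$, so $f=f_0$ for $t>t_0$ and $f$ is log-concave. Assume $\theta_3>0.98$, and put
\[
v=h\theta_3-t,\qquad d=\max\{u,v\},\qquad\zeta=\langle Z,\theta\rangle\in[0.93,1.05].
\]
The substitution $\rho=v/\zeta$ gives
\[
f_\sigma(t)=v_+^3B(v_+),\qquad B(s)=\E\big[\zeta^{-4}\chi\big(s/(\kappa\zeta)\big)\big].
\]
As $1/2\leq\zeta^{-4}\leq2$, we have $0\leq B\leq2$ and $|s^kB^{(k)}(s)|\leq\eta/25$ for $k=1,2$. Put $\beta=B(v_+)$. If $v>2u$, then $v<2(v-u)\leq2a=\kappa\rho_0/2$, and so $\beta=\E\zeta^{-4}\geq1/2$. Thus $(u,v,\beta)$ is admissible in Proposition \ref{cubic} whenever $d>0$. In that case (\ref{ball}) and the product rule give
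\begin{equation}
|(f_0+f_\sigma)^{(k)}(t)-P_k|\leq\Big(\frac13+\frac7{25}\Big)\eta\,d^{3-k}\leq\frac{2\eta}3d^{3-k}.\label{two}
\end{equation}

We turn to the rings. Since $\zeta>0$, on the support of $f_j$ we have $t\leq(b_j\theta_3+1)/2$, and hence $d\geq(u+v)/2\geq\delta_j/4$. In particular $f(t)=0$ when $d\leq0$. We claim that for $d>0$,
\begin{equation}
\sum_{j\geq1}|f_j^{(k)}(t)|\leq C_\kappa\varepsilon\,d^{3-k}\qquad(k=0,1,2).\label{rings}
\end{equation}
Suppose first that $|\theta'|\geq a/8$. Up to an additive constant, $\langle\xi_j,\theta\rangle$ is $s_j|\theta'|/2$ times the cosine of a uniform angle. So the probability in (\ref{smooth}) is at most $C_\kappa\sqrt{w_j}$. As $m_jw_j^{-5/2}=\varepsilon\delta_j$, we get
\[
|f_j^{(k)}|\leq C_\kappa\varepsilon\delta_jw_j^{2-k}\leq C_\kappa\varepsilon\delta_j^{3-k}.
\]
Summing over the $j$ with $\delta_j\leq4d$ gives (\ref{rings}). Suppose instead that $|\theta'|<a/8$. The third coordinate of $\xi_j$ is at most $h-a/2$, so $\langle\xi_j,\theta\rangle\leq h\theta_3-a/4$. Hence $d\geq a/4$ on the support of every $f_j$ with $j\geq1$, and (\ref{rings}) follows from (\ref{crude}).

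Choose $\varepsilon$ so that $C_\kappa\varepsilon\leq\eta/3$. By (\ref{two}), (\ref{rings}) and Proposition \ref{cubic}, $f(t)>0$ and $(\ln f)''(t)<0$ whenever $d>0$. Together with Step 2, this shows that $f$ is positive exactly on $\{|t|<\max\{1,h\theta_3\}\}$ and is log-concave there. This proves I.

\smallskip

\emph{Step 4: the tails of $Y$.} Fix $j$. By (\ref{normal}), $\mu_0$ gives no mass to $\{\|x\|_j>1\}$. For $x_3\geq1/2$ and $0\leq\rho\leq1/10$,
\[
\|x-\rho Z\|_j\leq\|x\|_j+\frac{\rho s_j}{20}-\frac{19\rho}{20b_j}\leq\|x\|_j-\frac\rho2.
\]
Since $\|he_3\|_j\leq1+\delta_j$, only the part of the spike with $\rho<2\delta_j$ contributes, and its mass is at most $4\delta_j^4$. For $i\leq j$ we have $\|\xi_i\|_j\leq(b_i/b_j+1)/2\leq1$, so $\nu_i$ does not contribute. Finally $\sum_{i>j}m_i\leq\delta_j^4$, because $\delta_{i+1}=\delta_i^2$. Counting $\check\lambda$ as well,
\begin{equation}
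\mu\{\|x\|_j>1\}\leq10\,\delta_j^4.\label{Ytail}
\end{equation}
This measure is positive, since $\|he_3\|_j>1$.

\smallskip

\emph{Step 5: the law of $X$.} Let $\sigma_j$ be the part of $\sigma$ that comes from $\rho\in[\delta_j/4,\delta_j/2]$. These intervals are disjoint, and $\chi(\rho/\kappa)=1$ on them. So $\sigma_j$ has mass $q_j\geq\delta_j^4/100$, and its barycenter is $z_je_3$ with $z_j\geq b_j+\delta_j/2$. For every $j$, replace the part $\nu_j+\sigma_j$ of $\lambda$ by $(m_j+q_j)\mathrm{Law}(V_j)$, where
\[
V_j=\frac{m_j(\xi_j-w_je_3)+q_jz_je_3}{m_j+q_j}.
\]
Make the reflected replacements in $\check\lambda$, normalize, and let $X$ have the resulting law. Since $\E Z=e_3$, Jensen's inequality gives, for convex $\varphi$,
\[
(m_j+q_j)\E\varphi(V_j)\leq m_j\E\varphi(\xi_j-w_je_3)+q_j\varphi(z_je_3)\leq\int\varphi\,d(\nu_j+\sigma_j).
\]
Hence $X\prec Y$. By (\ref{normal}),
\[
\|V_j\|_j\geq\langle n_j,V_j\rangle=1+\frac{q_j(z_j-b_j)-m_jw_j}{b_j(m_j+q_j)}>1,
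\]
because $m_jw_j=\varepsilon\delta_j^5<\delta_j^5/200$. Therefore $\Pb\{\|X\|_j>1\}\geq\varepsilon\delta_j^{27/7}/\mu(\R^3)$. With (\ref{Ytail}), this proves II.
\end{proof}

\medskip

The vector $Y$ above was designed for the purpose. In the last example $Y$ is a standard object, and the work goes into $K$. Call $q:\Cx^2\rightarrow\R$ a \emph{Hermitian polynomial} if $q(z,w)$ is a Hermitian form evaluated at $(1,z,w)$. This class is invariant under translations and dilations of $\Cx^2$.

We need thin ellipsoids $\{q>0\}$ that overlap heavily but spread out just beyond their tips. Tubes were used in this way by Fefferman \cite{Fe}. Our lines are a complex version of the digit construction of Besicovitch sets (see Keich \cite{Ke}), and we count pairwise intersections as in C\'ordoba \cite{Co}.

\begin{proposition}\label{kakeya}
For every $\varepsilon>0$ there are finitely many Hermitian polynomials $q_a$ and pairwise disjoint compact sets $A_a\subset\Cx^2$ such that
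\begin{equation}
\int_{A_a}(q_a)_+>2\int_{A_a}(q_a)_-\quad\text{for every }a,\label{pull}
\end{equation}
the set $U=\bigcup_a\{q_a>0\}$ is bounded, and $|U|<\varepsilon\left|\bigcup_aA_a\right|$.
\end{proposition}

\begin{proof}
Let $k$ be a large integer, $\delta=2^{-k}$ and $\tau=k^{-1/10}$. Choose $z_1,\ldots,z_k$ in the closed unit disc so that $|z_{j+1}-z_j|\leq C/\sqrt k$, and so that each point of the disc is within $C/\sqrt k$ of some $z_j$ with $j\leq k/2$. For instance, go back and forth along the rows of a square grid in $[-1,1]^2$ with $\lfloor\sqrt{k/2}\rfloor^2$ points, project onto the disc, and repeat the last point.

Let $\mathcal{A}$ be the set of numbers $a=\sum_{j=1}^ka_j2^{-j}$ with digits $a_j\in\{0,1,\mathrm{i},1+\mathrm{i}\}$. It is a square grid with spacing $\delta$ and $\delta^{-2}$ points. Put
\[
L_a(z)=\sum_{j=1}^ka_j2^{-j}(z-z_j),\qquad q_a(z,w)=1-|z|^2-\delta^{-2}|w-L_a(z)|^2.
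\]
If $a$ and $b$ have the same first $j-1$ digits, then
\begin{equation}
|L_a(z)-L_b(z)-(a-b)(z-z_j)|\leq\sqrt2\sum_{l\geq j}2^{-l}|z_l-z_j|\leq\frac{C2^{-j}}{\sqrt k}.\label{pivot}
\end{equation}

\emph{Step 1: the union is small.} Given $|z|<1$, choose $j\leq k/2$ with $|z-z_j|\leq C/\sqrt k$. By (\ref{pivot}), the points $L_a(z)$ lie in $4^{j-1}$ discs of radius $C2^{-j}/\sqrt k$. Also $\delta\leq2^{-j}/\sqrt k$. So the section of $\bigcup_a\{q_a>0\}$ over $z$ has area at most $C/k$, and
\begin{equation}
\Big|\bigcup_{a\in\mathcal{A}}\{q_a>0\}\Big|\leq C/k.\label{small}
\end{equation}

\emph{Step 2: intersections.} Consider a central piece of each ellipsoid, and a piece just beyond its tip:
\begin{align*}
P_a&=\{|z|\leq1/2,\ |w-L_a(z)|\leq\delta/2\},\\
Q_a&=\{1+\tau\leq|z|\leq1+2\tau,\ |w-L_a(z)|\leq\sqrt\tau\,\delta\}.
\end{align*}
Then $q_a\geq1/2$ on $P_a$ and $q_a\geq-9\tau$ on $Q_a$. The volumes of $P_a$ and $Q_a$ are comparable to $\delta^2$ and $\tau^2\delta^2$. Since $L_a-L_b$ has slope $a-b$, for $a\neq b$ we have
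\[
|P_a\cap P_b|\leq\frac{C\delta^4}{|a-b|^2},\qquad|Q_a\cap Q_b|\leq\frac{C\tau^2\delta^4}{|a-b|^2}.
\]
For $R\geq2$, the sum of $|v|^{-2}$ over $v\in\delta\mathbb{Z}[\mathrm{i}]$ with $0<|v|\leq R\delta$ is at most $C\delta^{-2}\ln R$. Hence for every $a$,
\begin{equation}
\sum_b|P_a\cap P_b|\leq Ck\delta^2,\qquad\sum_{b:\,|a-b|\leq k\delta}|Q_a\cap Q_b|\leq C\tau^2\delta^2\ln k.\label{cord}
\end{equation}

We next show that few of the other pairs $Q_a,Q_b$ meet. Suppose that they do, where $v=a-b$ satisfies $|v|>k\delta$. Let $j$ be the first index with $a_j\neq b_j$. At a common point $|z-z_j|\geq\tau$, so (\ref{pivot}) gives
\[
\tau|v|\leq C2^{-j}/\sqrt k+2\sqrt\tau\,\delta.
\]
For large $k$ the last term is at most $\tau|v|/2$. Thus $|v|\leq\alpha2^{-j}$, where $\alpha=C/(\tau\sqrt k)<1$. Let $J$ be the largest integer with $|v|\leq\alpha2^{-J}$. It depends only on $v$, and $j\leq J\leq k$. Consequently $a$ and $a-v$ lie in different half-open dyadic squares of side $2^{-J}$. For fixed $v$, the proportion of $a\in\mathcal{A}$ with this property is at most $2^J(|\mathrm{Re}\,v|+|\mathrm{Im}\,v|)\leq2\alpha$. Summing over $v$ and using (\ref{cord}),
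\begin{equation}
\sum_{a,b}|Q_a\cap Q_b|\leq C\tau^2\ln k+C\alpha\tau^2k\leq C\tau\sqrt k.\label{tips}
\end{equation}

\emph{Step 3: disjoint pieces.} Any finite family of sets $E_a$ of finite positive volume has pairwise disjoint subsets $E_a'\subset E_a$ with
\begin{equation}
|E_a'|=\int_{E_a}\Big(\sum_b1_{E_b}\Big)^{-1}\geq\frac{|E_a|^2}{\sum_b|E_a\cap E_b|}.\label{share}
\end{equation}
To see this, divide each cell of the partition generated by the family equally among the sets that contain it, and apply the Cauchy--Schwarz inequality.

By (\ref{cord}) and (\ref{share}), there are disjoint sets $P_a'\subset P_a$ of volume greater than $\gamma=c\delta^2/k$. By (\ref{tips}), at least half of the $a\in\mathcal{A}$ satisfy $\sum_b|Q_a\cap Q_b|\leq C\tau\sqrt k\,\delta^2$. Keep only these indices. For them, (\ref{share}) gives disjoint sets $Q_a'\subset Q_a$ with
\[
|Q_a'|\geq\frac{c\tau^3\delta^2}{\sqrt k}>\frac{\gamma}{40\tau}
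\]
when $k$ is large, because $\tau^4\sqrt k\rightarrow\infty$.

Let $A_a$ be the union of a compact subset of $P_a'$ of volume $\gamma$ and a compact subset of $Q_a'$ of volume $\gamma/(40\tau)$. These sets are disjoint, since no $P_a$ meets any $Q_b$. The left side of (\ref{pull}) is at least $\gamma/2$, and the right side is at most $18\gamma/40$. Finally $|\bigcup_aA_a|\geq c/(\tau k)$. By (\ref{small}), $|U|\leq C\tau|\bigcup_aA_a|$, and $\tau\rightarrow0$ as $k\rightarrow\infty$.
\end{proof}

\begin{proposition}[No comparison in dimension eight]\label{total}
Let $\Theta$ be uniform on the unit sphere of $\Cx^3$. Regard $Y=\Theta\Theta^*$ as a random point of the space of Hermitian $3\times3$ matrices of trace one, which is an affine copy of $\R^8$.

\noindent I. Every non-constant real affine function of $Y$ has a triangular density. In particular $Y\in\mathcal{T}_\infty$.

\noindent II. For every $\varepsilon>0$ there are a closed convex set $K$ and a random vector $X\prec Y$ such that $\Pb\{Y\notin K\}\leq\varepsilon$ and $\Pb\{X\notin K\}=1$.
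\end{proposition}

\begin{proof}
Part I is well known; see for example \cite{DGHPZ}. An affine function of $Y$ has the form $\mathrm{tr}(MY)=\Theta^*M\Theta$ with $M$ Hermitian. By unitary invariance it has the law of $\sum_i\lambda_i|\Theta_i|^2$, where the $\lambda_i$ are the eigenvalues of $M$. The vector $(|\Theta_1|^2,|\Theta_2|^2,|\Theta_3|^2)$ is uniform on a triangle, which gives I.

For II, let $\zeta=(\Theta_2/\Theta_1,\Theta_3/\Theta_1)$. Writing $\Theta$ as a normalized complex Gaussian vector shows that $\zeta$ has density $2\pi^{-2}(1+|x|^2)^{-3}$, $x\in\Cx^2$. If $q$ is a Hermitian polynomial with matrix $M$, and $\ell_q(\cdot)=\mathrm{tr}(M\,\cdot)$, then
\[
\ell_q(Y)=\frac{q(\zeta)}{1+|\zeta|^2}.
\]

Apply Proposition \ref{kakeya} with $\varepsilon/2$, and put $W=\bigcup_aA_a$. There are maps $T_i(x)=t_ix+x_i$ with $t_i>0$, for $i\geq1$, such that the sets $T_iW$ are disjoint and cover almost all of $\Cx^2$, and each $T_i(W\cup U)$ has diameter at most $1/6$. Indeed, in a bounded open set we can find finitely many small disjoint closed cubes that fill half its volume, and put a copy of $W$ in each. This removes a fixed proportion of the volume and leaves an open set. Repeat this indefinitely, starting from each open cube of the unit lattice.

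The function $\ln(1+|x|^2)$ is $1$-Lipschitz and $e^{4/6}<2$. So on each $T_i(W\cup U)$, the weights $(1+|x|^2)^{-3}$ and $(1+|x|^2)^{-4}$ vary by a factor of at most $2$. Put $q_{i,a}=q_a\circ T_i^{-1}$ and $\ell_{i,a}=\ell_{q_{i,a}}$, and let
\[
K=\bigcap_{i,a}\{\ell_{i,a}\leq0\}.
\]
Then
\[
\Pb\{Y\notin K\}\leq\sum_i\Pb\{\zeta\in T_iU\}\leq\varepsilon\sum_i\Pb\{\zeta\in T_iW\}=\varepsilon.
\]
The events $\Omega_{i,a}=\{\zeta\in T_iA_a\}$ partition the probability space up to a null set. Let $X$ be the conditional expectation of $Y$ given this partition, so that $X\prec Y$. By (\ref{pull}),
\[
\E\big[\ell_{i,a}(Y)1_{\Omega_{i,a}}\big]=\frac2{\pi^2}\int_{T_iA_a}\frac{q_{i,a}(x)}{(1+|x|^2)^4}\,dx>0.
\]
Hence $\ell_{i,a}(X)>0$ on $\Omega_{i,a}$, and $X\notin K$ almost surely.
\end{proof}

\medskip

We have not optimized the constant $1600$ or the exponent $27/28$. We also do not know whether $8$ is the first dimension in which comparison fails completely. For $3\leq n\leq7$, Proposition \ref{space} rules out (\ref{goal}), but it leaves open whether $\Pb\{X\notin K\}$ must tend to $0$ with $\Pb\{Y\notin K\}$.

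\end{document}
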